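# Approximating the John Ellipsoid in $\widetilde O(\epsilon^{-2}\,\mathrm{nnz}(A)+d^{\omega})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every convex body contains a unique ellipsoid of largest volume, called its John Ellipsoid. We study the time needed to compute a $(1+\epsilon)$-approximation of this ellipsoid for the polytope $P=\{y\in\mathbb R^d:\|Ay\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$ has rank $d$. The algorithm of [Cao, Li, Song, Yang and Zhou, NeurIPS 2025] takes $\widetilde O(\epsilon^{-2}\mathrm{nnz}(A)+\epsilon^{-3}d^\omega)$ time. A preconditioned implementation of [Cohen, Cousins, Lee and Yang, COLT 2019] lowers the second term to $\epsilon^{-1}d^\omega$. We remove the polynomial dependence on $1/\epsilon$ from that term. Our algorithm runs in $\widetilde O(\epsilon^{-2}\mathrm{nnz}(A)+d^\omega)$ time for every $\epsilon$, where $\omega$ is any constant above the current matrix multiplication bound $9/4$. This is the time that the standard sketching method needs just to check a proposed solution. When the rows of $A$ are sparse or $\epsilon$ is small, we also lower the first term to $\epsilon^{-1}\mathrm{nnz}(A)$.

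## 1 Introduction

By John's theorem [Joh48], the largest ellipsoid inside a centrally symmetric convex body in $\mathbb R^d$ covers the body once it is dilated by $\sqrt d$. This rounding is a basic tool in convex optimization, sampling and online learning. Computing it is equivalent to the D-optimal design problem of statistics [Tod16].

We consider the polytope $P=\{y\in\mathbb R^d:\|Ay\|_\infty\le1\}$ for a matrix $A\in\mathbb R^{n\times d}$ of rank $d$. Cohen, Cousins, Lee and Yang [CCLY19] showed that $\widetilde O(\epsilon^{-1})$ rounds of reweighting the rows by their leverage scores give a $(1+\epsilon)$-approximation. They also showed that $O(\epsilon^{-1})$ linear systems per round suffice.

Cao, Li, Song, Yang and Zhou [CLS+25] combined this iteration with row sampling. Their main theorem gives $\widetilde O(\epsilon^{-1}\mathrm{nnz}(A)+\epsilon^{-2}d^\omega)$ time per round. If one instead uses a constant-accuracy row sample to precondition the systems of [CCLY19], a round costs $\widetilde O(\epsilon^{-1}\mathrm{nnz}(A)+d^\omega)$. This is the best input-sparsity bound that we know how to obtain from the literature.

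All of these algorithms invert a new $d\times d$ matrix in every round. We show that the whole computation needs only polylogarithmically many inversions' worth of dense work.

### 1.1 Algorithm in Input-Sparsity Plus Matrix Multiplication Time

Throughout, $\nu\in(0,0.01]$ is an arbitrary constant and $\omega:=9/4+\nu$. The value $9/4$ is the current upper bound on the matrix multiplication exponent (Lemma 2.4).

**Theorem 1.1 (Main result I).** *Let $A\in\mathbb R^{n\times d}$ have rank $d$, and let $\epsilon,\delta\in(0,0.1)$. With probability at least $1-\delta$, Algorithm 1 returns $w\in\mathbb R^n_{>0}$ such that*
$$\sum_{i=1}^nw_i=d\qquad\text{and}\qquad a_i^\top(A^\top\mathrm{diag}(w)A)^{-1}a_i\le1+\epsilon\quad\text{for every row }a_i .$$
*Hence $Q=\{y:y^\top A^\top\mathrm{diag}(w)Ay\le1\}$ satisfies $\frac1{\sqrt{1+\epsilon}}Q\subseteq P\subseteq\sqrt d\,Q$. The running time is*
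$$\widetilde O\big(\epsilon^{-2}\,\mathrm{nnz}(A)+d^\omega\big),$$
*where $\widetilde O$ hides powers of $\log(n/(\epsilon\delta))$.*

The theorem makes no assumption on the conditioning of $A$. The gain also does not come from the recent progress on matrix multiplication. With the bounds known in 2024, the same algorithm takes $\widetilde O(\epsilon^{-2}\mathrm{nnz}(A)+d^{2.372})$ time (Remark C.3).

### 1.2 Algorithm for Sparse Rows or Small Error

The term $\epsilon^{-2}\mathrm{nnz}(A)$ can also be reduced, because the algorithm needs accurate leverage scores only $O(\log(1/\epsilon))$ times. Computing them exactly takes $O(\mathrm{quad}(A)+d^\omega)$ time, where
$$\mathrm{quad}(A):=\sum_{i=1}^n\min\{\mathrm{nnz}(a_i)^2,\ d^{\omega-1}\}.$$

**Theorem 1.2 (Main result II).** *The guarantee of Theorem 1.1 can also be achieved in time*
$$\widetilde O\big(\mathrm{quad}(A)+\epsilon^{-1}\mathrm{nnz}(A)+d^\omega+\epsilon^{-1/2}d^{2+\nu}+\epsilon^{-1}d^{3/2+\nu}\big).$$

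We have $\mathrm{quad}(A)\le\epsilon^{-1}\mathrm{nnz}(A)$ whenever each row has at most $1/\epsilon$ nonzeros. The same holds for every matrix once $\epsilon\le d^{-(\omega-1)/2}$. For example, take $\epsilon=\eta/d$ with $\eta\in(0,0.1)$. By Lemma 3.2, we obtain an inscribed ellipsoid with at least $1-\eta$ times the maximum volume in time $\widetilde O(\eta^{-1}(d\cdot\mathrm{nnz}(A)+d^{5/2+\nu}))$.

**Table 1.** Total running times, without logarithmic factors. All rows use the same $\omega$.

| Reference | Terms depending on $A$ | Remaining terms |
|---|---|---|
| [CLS+25], Theorem 1.1 | $\epsilon^{-2}\mathrm{nnz}(A)$ | $\epsilon^{-3}d^\omega$ |
| [CCLY19], preconditioned | $\epsilon^{-2}\mathrm{nnz}(A)$ | $\epsilon^{-1}d^\omega$ |
| **Theorem 1.1** | $\epsilon^{-2}\mathrm{nnz}(A)$ | $d^\omega$ |
| [CCLY19], exact scores | $\epsilon^{-1}\mathrm{quad}(A)$ | $\epsilon^{-1}d^\omega$ |
| **Theorem 1.2** | $\mathrm{quad}(A)+\epsilon^{-1}\mathrm{nnz}(A)$ | $d^\omega+\epsilon^{-1/2}d^{2+\nu}+\epsilon^{-1}d^{3/2+\nu}$ |

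**Roadmap.** Section 2 collects the known tools that we use, and Section 3 defines the problem. Section 4 explains the ideas and gives the algorithm. Section 5 states the main lemmas and derives both theorems from them. Section 6 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Notations

We delete zero rows, so $\mathrm{nnz}(A)\ge n\ge d$. Inequalities, products and scalar functions of vectors are taken entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|y\|_H^2=y^\top Hy$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. We count operations on real numbers, including square roots, exponentials and random samples.

Set
$$L:=\lceil C_0\log(n/(\epsilon\delta))\rceil$$
for a sufficiently large absolute constant $C_0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ never depend on $C_0$, so we may assume that $L$ exceeds any of them. The notation $\widetilde O$ hides powers of $L$.

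An event holds *with high probability* if it fails with probability at most $\mathrm{poly}(n,L,1/\epsilon)\,e^{-\Omega(L)}$. We use only $\mathrm{poly}(n,L,1/\epsilon)$ such events, so they hold simultaneously with probability at least $1-\delta$.

### 2.2 Leverage Score

For $x\in\mathbb R^n_{>0}$, let
$$H(x):=A^\top\mathrm{diag}(x)A,\qquad\sigma_i(x):=a_i^\top H(x)^{-1}a_i .$$
The leverage scores of $\mathrm{diag}(x)^{1/2}A$ are the numbers $x_i\sigma_i(x)$.

**Fact 2.1.**

1. $x_i\sigma_i(x)\le1$ and $\langle x,\sigma(x)\rangle=d$.
2. $\sigma(cx)=\sigma(x)/c$ for $c>0$, and $x\le x'$ implies $\sigma(x')\le\sigma(x)$.
3. $\log\sigma_i$ is convex [CCLY19, Lemma 3.4]. Hence $\sigma_i$ is convex.

**Lemma 2.2 ([NN13, CLM+15]).** *Given $x>0$, one can compute in $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ time a vector $\widetilde\sigma(x)$ that satisfies $\sigma(x)\le\widetilde\sigma(x)\le1.1\,\sigma(x)$ with high probability.*

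**Lemma 2.3 (Row sampling, [SS11, CLM+15]).** *Suppose $\sigma(x)\le\rho$. Keep row $i$ independently with probability $\pi_i=\min\{1,\rho Lx_i\}$, and give it weight $x_i/\pi_i$. With high probability, at most $2\rho L\|x\|_1$ rows are kept, and their weighted Gram matrix lies between $\frac12H(x)$ and $2H(x)$.*

### 2.3 Matrix Multiplication and Linear Systems

Let $\mathcal T(d,k)$ be the time to multiply a $d\times d$ matrix by a $d\times k$ matrix.

**Lemma 2.4 ([Ope26, Uzn26]; see [ABZ26, Theorem 1.2] for all fields).** *There are bilinear algorithms showing that $\mathcal T(d,d)=O(d^{9/4+\nu})$ and $\mathcal T(d,\lceil\sqrt d\rceil)=O(d^{2+\nu})$.*

In particular, a positive definite matrix can be inverted in $O(d^\omega)$ time. We also have
$$\mathcal T(d,k)=O\big(d^\nu(d^2+d^{7/4}k^{1/2}+d^{5/4}k)\big).\tag{1}$$
For $k\le\sqrt d$ and $k\ge d$ this is immediate. In between, put $c=(d/k)^2$. Run the second algorithm on a $c\times c$ by $c\times\sqrt c$ product of square blocks of size $d/c$, and multiply the blocks with the first algorithm. The cost is $O(c^{2+\nu}(d/c)^{9/4+\nu})=O(d^{7/4+\nu}k^{1/2})$.

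**Fact 2.5 (Richardson iteration).** *Let $H\succ0$, and suppose $c^{-1}H^{-1}\preceq M\preceq cH^{-1}$ for a known constant $c$. Given $y$, using $O(L)$ multiplications by $H$ and $M$ one can compute $\widetilde y$ with*
$$\|\widetilde y-H^{-1}y\|_H\le e^{-L}\|H^{-1}y\|_H.\tag{2}$$

### 2.4 Gaussian Concentration

**Fact 2.6.** *Let $G\in\mathbb R^{d\times s}$ be Gaussian, let $b,c\in\mathbb R^d$, and let $X=\frac1s\langle G^\top b,G^\top c\rangle-\langle b,c\rangle$. Then*
$$\log\mathbb E\,e^{\lambda X}\le2\lambda^2\|b\|^2\|c\|^2/s\qquad\text{whenever }|\lambda|\,\|b\|\,\|c\|\le s/4 .$$
*In particular, for $\eta\in(0,1]$ we have $\frac1s\|G^\top b\|^2\in(1\pm\eta)\|b\|^2$ except with probability $2e^{-\eta^2s/8}$.*

To see this, diagonalize $(bc^\top+cb^\top)/2$, whose Frobenius norm is at most $\|b\|\|c\|$. Then use $\mathbb E\,e^{\lambda(g^2-1)}\le e^{2\lambda^2}$ for $g\sim\mathcal N(0,1)$ and $|\lambda|\le1/4$.

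## 3 Problem Formulation

The John Ellipsoid of $P$ is $\{y:y^\top H(w^*)y\le1\}$, where $w^*\ge0$ minimizes the convex function
$$f(x):=\sum_{i=1}^nx_i-\log\det H(x);$$
see [Tod16, CCLY19]. Its gradient is $\nabla f(x)=\mathbf 1-\sigma(x)$. We use the same notion of approximation as [CCLY19, CLS+25].

**Definition 3.1.** A vector $w>0$ is a *$(1+\epsilon)$-approximation* if $\|w\|_1=d$ and $\sigma(w)\le1+\epsilon$.

**Lemma 3.2 ([CCLY19, Lemma 2.3]).** *If $w$ is a $(1+\epsilon)$-approximation and $Q=\{y:y^\top H(w)y\le1\}$, then $\frac1{\sqrt{1+\epsilon}}Q\subseteq P\subseteq\sqrt d\,Q$. The inner ellipsoid has at least $e^{-d\epsilon/2}$ times the volume of the John Ellipsoid.*

As in the running time analysis of [CLS+25], the ellipsoid is returned through its weights $w$.

## 4 Technical Overview

### 4.1 Overview of Previous Work

The iteration of [CCLY19] replaces $x$ by $x\,\sigma(x)$. The sum of $\log\sigma_i(x)$ over the iterates telescopes, and convexity then bounds $\sigma_i$ at the average iterate. Both [CCLY19] and [CLS+25] estimate $\sigma(x)$ from scratch in each round. No linear algebra is shared between rounds, so each round costs at least one dense inversion.

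### 4.2 Algorithm in Input-Sparsity Plus Matrix Multiplication Time

We work in phases. A phase turns a $(1+\gamma)$-approximation into a $(1+\gamma/2)$-approximation. It starts by computing $\sigma(x_0)$ accurately at its initial point $x_0$, which we call the *snapshot*. The central invariant is that all matrices $H(x_t)$ in the phase stay within log-determinant divergence $O(\gamma d)$ of $H(x_0)$. We use this invariant twice.

**Low-rank preconditioning.** Relative to $H(x_0)$, the matrix $H(x_t)$ has only $O(\gamma d)$ large eigenvalues. It has no small ones, because our weights decay slowly. A correction of rank $O(\gamma d)$ therefore turns the snapshot's preconditioner into one for $H(x_t)$.

**Sketching the difference.** We sketch $\sigma(x_t)-\sigma(x_0)$ rather than $\sigma(x_t)$, following the principle of variance reduction [JZ13]. By the invariant, one Gaussian vector gives variance $O(\gamma)$ on an average row.

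**Optimistic updates.** A step still costs about $d^2$, so we cannot afford $1/\gamma$ steps. We use multiplicative updates with gradient extrapolation, evaluated at a moving average. This is a known route to acceleration for smooth functions [WA18, LZ18, JRGS20]. It lets a phase run in $\widetilde O(\gamma^{-1/2})$ steps with $\widetilde O(\gamma^{-1/2})$ Gaussian vectors each.

The standard analysis does not apply here. The function $f$ is not uniformly smooth, and the noise is small only on average, while Definition 3.1 constrains every row. We add a bonus proportional to each row's estimated variance, and we cap the growth of each weight. The bonus protects the constraint of every row. The cap controls the curvature along the trajectory. We show that the total cost of the bonuses telescopes into the divergence that the invariant bounds.

**Very sparse inputs.** In one narrow range of parameters, even $d^2$ per step is too much. There $A$ has fewer than $d^{1.26}$ nonzeros, and we apply the snapshot's preconditioner in subquadratic time through a block Krylov representation.

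---

**Algorithm 1.** $\mathrm{John}(A,\epsilon,\delta)$

1. Set $y_1\gets(d/n)\mathbf 1$. For $j=1,\dots,L$, set $y_{j+1}\gets y_j\,\widetilde\sigma(y_j)$, using Lemma 2.2.
2. Set $\bar y\gets\frac1L\sum_{j=1}^Ly_j$, then $w\gets d\,\bar y/\|\bar y\|_1$ and $\gamma\gets1/4$.
3. While $\gamma>\epsilon$, set $w\gets\mathrm{Halve}(w,\gamma)$ and $\gamma\gets\gamma/2$.
4. Return $w$.

---

**Algorithm 2.** $\mathrm{Halve}(w,\gamma)$

1. Set
$$R=\frac L\gamma,\quad\theta=\frac{\sqrt\gamma}{L^3},\quad\beta=\frac{R\theta}{1-\theta},\quad N=\Big\lceil\frac{10}\theta\Big\rceil,\quad s=\lceil L^4\beta\rceil,\quad\zeta=e^{-L/8}.$$
2. Set $x_{-1}=x_0=z_0\gets w+\zeta\mathbf 1$. Write $H_t$ for $H(x_t)$.
3. Compute $\widehat\sigma$ with $\|\widehat\sigma-\sigma(x_0)\|_\infty\le\gamma/(4L^2)$.
4. For $t=0,\dots,N-1$:
   - Draw a Gaussian $\Gamma_t\in\mathbb R^{n\times s}$, and set $Y_t\gets A^\top\mathrm{diag}(x_0)^{1/2}\Gamma_t$.
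   - With three block solves, compute $U\approx H_0^{-1}Y_t$ and $V\approx(2H_t^{-1}-H_{t-1}^{-1}-H_0^{-1})Y_t$.
   - For each $i$, set
   $$\widehat p_{t,i}\gets\beta\Big(\widehat\sigma_i-1+\tfrac1s\langle U^\top a_i,V^\top a_i\rangle+\tfrac1{Ls}\|V^\top a_i\|^2\Big).$$
   - Set $z_{t+1}\gets\max\{\zeta,\ z_t\exp(\min\{\widehat p_t,1/L\})\}$.
   - Set $x_{t+1}\gets(1-\theta)x_t+\theta z_{t+1}$.
5. Set $\bar x\gets\frac1N\sum_{t=1}^Nx_t$, and return $d\,\bar x/\|\bar x\|_1$.

---

## 5 Analysis of the Algorithm

Fix a call to Algorithm 2 in which $\epsilon<\gamma\le1/4$ and $w$ is a $(1+\gamma)$-approximation. Put $T:=\gamma^{-1/2}$. The parameters satisfy
$$T/L^2\le\beta\le2T/L^2,\qquad\beta\theta\le2L^{-5},\qquad s\ge L^2,\qquad N,s=\widetilde O(T).\tag{3}$$

In the coordinates of the snapshot, define
$$b_i=H_0^{-1/2}a_i,\qquad B_t=H_0^{-1/2}H_tH_0^{-1/2},\qquad E_t=B_t^{-1}-I,\qquad F_t=2E_t-E_{t-1}.$$
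Note that $\|b_i\|^2=\sigma_i(x_0)\le1+\gamma$. Define also
$$u_t=\beta(\sigma(x_t)-\mathbf 1),\qquad q_t=u_{t-1}-u_t,\qquad p_t=u_t-q_t.$$
Then $p_{t,i}=\beta(\sigma_i(x_0)-1+b_i^\top F_tb_i)$ is the quantity that $\widehat p_{t,i}$ estimates.

We measure the distance from the snapshot and the length of one step by
$$\Delta_t=\mathrm{tr}\,B_t-d-\log\det B_t,\qquad D_t=\mathrm{tr}(B_t^{-1}B_{t-1})-d-\log\det(B_t^{-1}B_{t-1}).$$
Both are nonnegative.

**Definition 5.1.** Step $t$ is *stable* if $\|z_j\|_1\le8Ld$ and $\Delta_j\le8\gamma d$ for all $0\le j\le t$.

Step $0$ is stable. Whether step $t$ is stable is determined before $\Gamma_t$ is drawn.

### 5.1 Running Time

The next two lemmas are proved in Appendix C.

**Lemma 5.2 (Snapshot).** *Line 3 can be carried out exactly in $O(\mathrm{quad}(A)+d^\omega)$ time. It can also be carried out with high probability in $\widetilde O(T^4\mathrm{nnz}(A)+d^\omega)$ time.*

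**Lemma 5.3 (Main loop).** *Line 4 can be implemented so that, with high probability, every solve in every stable step satisfies (2). This can be done within either of the following time bounds:*

1. $\widetilde O(T^2\mathrm{nnz}(A)+d^\omega+Td^{2+\nu}+T^2d^{3/2+\nu})$;
2. $\widetilde O(T^4\mathrm{nnz}(A)+d^\omega)$.

### 5.2 Telescoping Lemma

Given the past, $G_t:=H_0^{-1/2}Y_t$ is a $d\times s$ Gaussian matrix. Define the noise and the nominal bonus of row $i$ by
$$\xi_{t,i}=\beta\Big(\tfrac1s\langle G_t^\top b_i,G_t^\top F_tb_i\rangle-b_i^\top F_tb_i\Big),\qquad\mu_{t,i}=\frac\beta L\|F_tb_i\|^2.$$
The following lemma, proved in Appendix E, contains all that we need to know about the randomness.

**Lemma 5.4 (Sketching).** *With high probability, the following hold.*

- **(S1)** *For every stable step $t<N$,*
$$\xi_t^2\le\frac{\mu_t}{16L}\qquad\text{and}\qquad\xi_t+\frac{\mu_t}2-\frac\theta L\le\widehat p_t-p_t\le\xi_t+2\mu_t+\frac\theta L .$$
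- **(S2)** *For every row $i$ and every interval $\mathcal I\subseteq\{0,\dots,N-1\}$,*
$$\sum_{t\in\mathcal I:\ \mu_{t,i}\le1/(4L)}(\xi_{t,i}+\mu_{t,i}/2)\ge-1.$$
- **(S3)** *If $1\le m\le N$ and step $m-1$ is stable, then $\sum_{t=0}^{m-1}\langle z_t,\xi_t-\mu_t\rangle\le8d$.*

The rest of the argument is deterministic. Its core is the next lemma, proved in Appendix D.

**Lemma 5.5 (Telescoping).** *Assume (S1)–(S3). If $1\le m\le N$ and step $m-1$ is stable, then*
$$\sum_{t=1}^mu_{t,i}\le L\qquad\text{for every }i,\tag{4}$$
$$\frac12\|z_m\|_1+\frac25R\Delta_m+\beta\sum_{t=1}^m(\|x_t\|_1-d)\le2.2\,Ld.\tag{5}$$

### 5.3 Correctness

**Theorem 5.6.** *With high probability, Algorithm 2 returns a $(1+\gamma/2)$-approximation.*

*Proof.* Assume (S1)–(S3). Suppose that step $m-1$ is stable, and let $\bar x_m=\frac1m\sum_{t=1}^mx_t$. Convexity of $\sigma_i$ and (4) give
$$\sigma(\bar x_m)\le1+\frac L{\beta m}.\tag{6}$$
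Since $\langle\bar x_m,\sigma(\bar x_m)\rangle=d$, it follows that $\|\bar x_m\|_1\ge d-Ld/(\beta m)$. The last term on the left of (5) is therefore at least $-Ld$. Thus $\|z_m\|_1\le6.4Ld$ and $\Delta_m\le8Ld/R=8\gamma d$, so step $m$ is stable. By induction, all steps are stable.

Now take $m=N$, and note that $\beta N\ge10L/\gamma$. Inequality (6) gives $\sigma(\bar x)\le1+0.1\gamma$, and (5) gives $\|\bar x\|_1\le(1+0.22\gamma)d$. After normalization, every $\sigma_i$ is at most $(1+0.1\gamma)(1+0.22\gamma)\le1+\gamma/2$. ∎

*Proof of Theorems 1.1 and 1.2.* The initialization follows the argument of [CCLY19]. By Fact 2.1, $\|\bar y\|_1\le1.1d$ and $y_{L+1}\le1.1$. Hence
$$\log\sigma_i(\bar y)\le\frac1L\sum_{j=1}^L\log\sigma_i(y_j)\le\frac1L\log\frac{y_{L+1,i}}{y_{1,i}}\le\frac{\log(1.1n)}L\le0.1,$$
where the first step is convexity and the second step uses $\sigma\le\widetilde\sigma$. Since $1.1e^{0.1}<5/4$, line 2 of Algorithm 1 produces a $(1+1/4)$-approximation. This takes $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ time.

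By Theorem 5.6, the output is a $(1+\epsilon)$-approximation, and Lemma 3.2 gives the inclusions. There are $O(\log(1/\epsilon))$ phases, each with $T\le\epsilon^{-1/2}$. The sketched snapshot together with Lemma 5.3(2) gives Theorem 1.1. The exact snapshot together with Lemma 5.3(1) gives Theorem 1.2. ∎

## 6 Conclusion

A $(1+\epsilon)$-approximate John Ellipsoid of a symmetric polytope can be computed in $\widetilde O(\epsilon^{-2}\mathrm{nnz}(A)+d^\omega)$ time. The algorithm needs only $O(\log(1/\epsilon))$ accurate leverage score computations. Between them, it solves $\widetilde O(1/\epsilon)$ linear systems that share one preconditioner up to low-rank corrections.

# Appendix

**Roadmap.** Appendix A discusses related work. Appendix B proves properties that hold along every trajectory. Appendices C, D and E prove the running time, telescoping and sketching lemmas. Appendix F lists limitations.

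## A Related Works

**John Ellipsoid computation.** Todd's book [Tod16] covers the classical first-order and interior point methods. The closest works to this one are [CCLY19] and [CLS+25]. We keep their formulation and their use of an averaged iterate.

Woodruff and Yasuda [WY24] obtain time $\widetilde O(\epsilon^{-1}nd+n\,\mathrm{poly}(1/\epsilon)+\epsilon^{-3}n^{0.1}d^{\omega+1})$ by lazy updates. That bound is aimed at tall dense matrices and is incomparable with Theorem 1.1. Li, Yu, Jiang, Gao and Han [LYJ+26] give accelerated and Newton methods with at most logarithmic dependence on $1/\epsilon$. These use exact leverage scores, assume a nondegenerate optimum, and have an instance-dependent setup cost.

**Acceleration and variance reduction.** Optimistic updates appear in [RS13], and their use for acceleration in [WA18, LZ18, JRGS20]. Snapshots for variance reduction come from [JZ13]. They were combined with acceleration in [All17, JRGS20], and with clipped multiplicative updates in [CJST19]. Adding a bonus to obtain high-probability bounds for all coordinates is in the spirit of [ACFS02].

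**Linear systems.** Lemma C.1 is a form of randomized low-rank preconditioning [FTU23], built on subspace iteration [HMT11]. Lemma C.2 adapts the block Krylov representation of a sparse inverse [EGG+07, PV21], using the recurrence of block conjugate gradients [OLe80]. We prove both in the forms that we need.

## B Basic Tools

The statements in this section hold whatever the values of $\widehat p_t$ are. The relation $x_t=(1-\theta)x_{t-1}+\theta z_t$ holds for $0\le t\le N$. From the updates,
$$\zeta\le z_{t+1}\le e^{1/L}z_t\le2z_t,\qquad\theta z_t\le x_t,\qquad x_t\ge(1-\theta)^Nx_0\ge e^{-11}x_0.\tag{7}$$
Consequently,
$$B_t\succeq e^{-11}I,\qquad\sigma(x_t)\le\rho:=2e^{11},\qquad\|F_t\|=O(1),\qquad\mu_t=O(\beta/L).\tag{8}$$

Let $\kappa:=L^{-4}$ and $\Psi(q):=q^2/(\kappa+|q|)$. The function $\Psi$ is even and convex, with $\Psi(0)=0$.

The first lemma splits $q_t$ into a small part and a part that can only grow slowly.

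**Lemma B.1.** *For $0\le t\le N$ we have $q_t\ge-\kappa$. Moreover, $q_t=q_t^{\rm lo}+q_t^{\rm hi}$, where*
$$|q_t^{\rm lo}|\le\min\{|q_t|,2\kappa\},\qquad(q_t^{\rm lo})^2\le3\kappa\Psi(q_t),\qquad q_{t+1}^{\rm hi}-q_t^{\rm hi}\le\frac8L\Psi(q_{t+1})\quad(t<N).$$

*Proof.* Fix a row $i$ and omit it from the notation. Let
$$h_t=\beta\big(\sigma_i((1-\theta)x_{t-1})-\sigma_i(x_t)\big).$$
Then $h_t\ge0$ by monotonicity. By (3) and (8),
$$h_t-q_t=\frac{\beta\theta}{1-\theta}\sigma_i(x_{t-1})\in[0,\kappa].$$
This proves $q_t\ge-\kappa$.

The function $\phi(\tau)=\sigma_i(x_t+\tau\theta z_t)$ is convex on $[-1,\infty)$, and $h_t=\beta(\phi(-1)-\phi(0))$. Take $\tau=e^{1/L}/(1-\theta)$. By (7), $x_{t+1}\le(1-\theta)(x_t+\tau\theta z_t)$. Hence
$$h_{t+1}\le\frac\beta{1-\theta}(\phi(0)-\phi(\tau))\le\frac\tau{1-\theta}h_t\le\Big(1+\frac2L\Big)h_t,$$
where the first step is Fact 2.1(2), the second step is convexity, and the last step uses $\theta\le L^{-3}$. In particular, $h_{t+1}-h_t\le\frac2Lh_{t+1}$.

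Set $q_t^{\rm hi}=\max\{h_t-2\kappa,0\}$ and $q_t^{\rm lo}=q_t-q_t^{\rm hi}$. If $h_t\le2\kappa$, then $q_t^{\rm lo}=q_t\in[-\kappa,2\kappa]$. Otherwise $q_t^{\rm lo}\in[\kappa,2\kappa]$ and $q_t^{\rm lo}\le q_t$. This gives the first bound. The second follows from $\min\{q^2,4\kappa^2\}\le3\kappa\Psi(q)$.

The third bound is trivial when $h_{t+1}\le2\kappa$. Otherwise $q_{t+1}\ge h_{t+1}/2>\kappa$, and
$$q_{t+1}^{\rm hi}-q_t^{\rm hi}\le h_{t+1}-h_t\le\frac4Lq_{t+1}\le\frac8L\Psi(q_{t+1}).\qquad∎$$

**Lemma B.2 (Curvature).** *For $1\le t\le N$, we have $\langle z_t,\Psi(q_t)\rangle=O(RD_t)$.*

*Proof.* Let $c_i=H_{t-1}^{-1/2}a_i$, so that $\|c_i\|^2\le\rho$. Let $(\lambda_j,y_j)$ be orthonormal eigenpairs of $\sum_iz_{t,i}c_ic_i^\top$. The matrix $H_{t-1}^{-1/2}H_tH_{t-1}^{-1/2}$ has the same eigenvectors, with eigenvalues $\eta_j=1+\theta(\lambda_j-1)$. By (7), $\theta z_t\le2x_{t-1}$, so $\eta_j\in[1/2,3]$. Therefore
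$$D_t=\sum_j\Big(\frac1{\eta_j}-1+\log\eta_j\Big)=\Omega\Big(\theta^2\sum_j(\lambda_j-1)^2\Big).\tag{9}$$

Put $\chi_j=\beta(1-1/\eta_j)$. Then $q_{t,i}=\sum_j\langle c_i,y_j\rangle^2\chi_j$ and $|\chi_j|\le2\beta\theta|\lambda_j-1|$. Apply Jensen's inequality with the weights $\langle c_i,y_j\rangle^2/\rho$, placing the remaining weight on $0$. Since $\Psi(\rho\chi)\le\rho^2\Psi(\chi)$, we get
$$\langle z_t,\Psi(q_t)\rangle\le\rho\sum_{i,j}z_{t,i}\langle c_i,y_j\rangle^2\Psi(\chi_j)=\rho\sum_j\lambda_j\Psi(\chi_j).$$

If $\lambda_j\le2$, then $\lambda_j\Psi(\chi_j)\le2\chi_j^2/\kappa\le8\beta\theta(\lambda_j-1)^2$, because $\beta\theta\le\kappa$. If $\lambda_j>2$, then $\lambda_j\Psi(\chi_j)\le\lambda_j|\chi_j|\le4\beta\theta(\lambda_j-1)^2$. The lemma now follows from (9) and $\beta\theta\le2R\theta^2$. ∎

## C Proofs of Running Time

If a row sample exceeds the size stated below, or a matrix to be inverted is singular, the solver stops and returns zero. The time bounds therefore hold in every run.

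### C.1 Proof of Lemma 5.2

For the exact computation, form $H_0$, invert it, and evaluate every $a_i^\top H_0^{-1}a_i$. A row with $\mathrm{nnz}(a_i)^2\le d^{\omega-1}$ is handled directly in $O(\mathrm{nnz}(a_i)^2)$ time. The other rows are handled in groups of $d$, at a cost of $O(d^\omega)$ per group. The total is $O(\mathrm{quad}(A)+d^\omega)$.

For the second bound, let $s'=\lceil L^6/\gamma^2\rceil$. If $s'>d$, use the exact computation, since $\mathrm{quad}(A)\le d\cdot\mathrm{nnz}(A)$.

Otherwise, draw a Gaussian $\Gamma\in\mathbb R^{n\times s'}$ and put $Y=A^\top\mathrm{diag}(x_0)^{1/2}\Gamma$. By Fact 2.6, with high probability every $\frac1{s'}\|Y^\top H_0^{-1}a_i\|^2$ is within $\gamma/(8L^2)$ of $\sigma_i(x_0)$. Compute $H_0^{-1}Y$ by Fact 2.5, preconditioned with a sample of $\widetilde O(d)$ rows from Lemma 2.3. With high probability all entries of the Gaussian matrix $H_0^{-1/2}Y$ are at most $\sqrt L$ in absolute value. The solves then add an error of $O(e^{-L}dL)\le\gamma/(8L^2)$. The time is $\widetilde O(s'\,\mathrm{nnz}(A)+d^\omega)$. ∎

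### C.2 Low-Rank Preconditioning

Let $r:=\min\{d,\lceil8\gamma d\rceil\}$.

**Lemma C.1.** *Suppose $\Delta_t\le8\gamma d$. Let $\widehat H=J^\top J$ and $\widetilde H$ satisfy*
$$\tfrac12H_0\preceq\widehat H\preceq2H_0,\qquad\tfrac12H_t\preceq\widetilde H\preceq2H_t.$$
*Let $\Gamma$ be a fresh Gaussian matrix with $r$ columns, and set $X=(\widehat H^{-1}\widetilde H)^{5L}\widehat H^{-1}J^\top\Gamma$. With high probability,*
$$M:=\widehat H^{-1}+X\big((X^\top\widetilde HX)^{-1}-(X^\top\widehat HX)^{-1}\big)X^\top$$
*satisfies $c^{-1}H_t^{-1}\preceq M\preceq cH_t^{-1}$ for an absolute constant $c$.*

*Proof.* Let $C=\widehat H^{-1/2}\widetilde H\widehat H^{-1/2}$. By the Courant–Fischer theorem, its sorted eigenvalues are within a factor $4$ of those of $B_t$. An eigenvalue of $B_t$ above $4$ contributes more than $1$ to $\Delta_t$. So at most $r$ eigenvalues of $C$ exceed $16$. Also $C\succeq\frac14e^{-11}I$ by (8).

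The matrix $\Omega=\widehat H^{-1/2}J^\top\Gamma$ is a $d\times r$ Gaussian matrix, and $X':=\widehat H^{1/2}X=C^{5L}\Omega$. Work in an eigenbasis of $C$. Write $C=\mathrm{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the $r$ largest eigenvalues, and split the rows of $\Omega$ into $\Omega_1,\Omega_2$ accordingly. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. Hence $\|\Omega_2\Omega_1^{-1}\|\le e^{2L}$ with high probability.

Let $\Pi$ be the orthogonal projection onto the range of $X'$. For an eigenvalue $\lambda_j>32$, this range contains the vector
$$\lambda_j^{1-5L}X'\Omega_1^{-1}e_j=\big(\lambda_je_j,\ \lambda_j^{1-5L}\Lambda_2^{5L}\Omega_2\Omega_1^{-1}e_j\big).$$
Its distance from the $j$-th column of $C$ is at most $16\cdot2^{1-5L}e^{2L}\le1/d$. The remaining columns of $C$ form a matrix of norm at most $32$. Therefore $\|(I-\Pi)C\|\le33$.

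Put $C'=\Pi C\Pi+I-\Pi$. Since $C-\Pi C\Pi=(I-\Pi)C+\Pi C(I-\Pi)$, we have $\|C-C'\|\le67$. Both $C$ and $C'$ are at least $\frac14e^{-11}I$, so they are within a constant factor of each other. Finally,
$$(C')^{-1}=I+X'\big((X'^\top CX')^{-1}-(X'^\top X')^{-1}\big)X'^\top,$$
which shows that $M=\widehat H^{-1/2}(C')^{-1}\widehat H^{-1/2}$. ∎

### C.3 A Subquadratic Preconditioner for Very Sparse Inputs

**Lemma C.2.** *Let $1\le\ell\le d$ be an integer. In $O(d\cdot\mathrm{nnz}(A)+d^\omega)$ time one can construct, with probability one, a representation of a matrix $\widehat H=J^\top J$ with the following properties.*

1. $H_0\preceq\widehat H\preceq2H_0$ *and* $\mathrm{nnz}(J)=O(\mathrm{nnz}(A))$.
2. $\widehat H^{-1}$ *can be applied to* $k=O(\sqrt{d/\ell^3})$ *vectors in* $O(\sqrt d\cdot\mathrm{nnz}(A)+d^{2+\nu}/\ell)$ *time.*

*Proof.* **Construction.** Form and invert $H_0$. Let $\Sigma$ be diagonal, with independent uniform entries in $(0,1/\mathrm{tr}\,H_0^{-1})$. Put $\widehat H=H_0+\Sigma$, and obtain $J$ by stacking $\mathrm{diag}(x_0)^{1/2}A$ and $\Sigma^{1/2}$. This gives the first property.

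Let $d'=\lceil d/\ell\rceil$. To apply the inverse, pad $\widehat H$ to size $\ell d'$ with a diagonal block of independent uniform entries in $(0,1)$. Almost surely the eigenvalues are distinct, because the discriminant is a nonzero polynomial in the random diagonal entries.

Draw a Gaussian $G\in\mathbb R^{\ell d'\times d'}$. The matrix $[G,\widehat HG,\dots,\widehat H^{\ell-1}G]$ is almost surely invertible. Indeed, its determinant is a polynomial in $G$. When the columns of $G$ are sums over disjoint groups of $\ell$ orthonormal eigenvectors, this determinant is, up to sign, a product of nonzero Vandermonde determinants.

Orthogonalize the blocks $\widehat H^jG$ in the inner product defined by $\widehat H$, and call the resulting blocks $W_0=G,W_1,\dots,W_{\ell-1}$. They have full column rank. With $S_j=W_j^\top\widehat HW_j$, we have
$$\widehat H^{-1}=\sum_{j=0}^{\ell-1}W_jS_j^{-1}W_j^\top.$$
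Since $\widehat H$ is self-adjoint in this inner product, the blocks satisfy the three-term recurrence
$$W_{j+1}=\widehat HW_j-W_j\Phi_j-W_{j-1}\Theta_j,\tag{10}$$
where $\Phi_j=S_j^{-1}W_j^\top\widehat H^2W_j$ and $\Theta_j=S_{j-1}^{-1}W_{j-1}^\top\widehat H^2W_j$. The last term is absent for $j=0$.

Each of the $\ell$ steps costs $O(d'\,\mathrm{nnz}(A)+\ell\,d'^{\,\omega})$, which gives the stated construction time. We store $G$ and the $d'\times d'$ matrices $S_j^{-1},\Phi_j,\Theta_j$.

**Application.** Let $Y$ have $k$ columns. Since $\ell k=O(\sqrt{d'})$, a product of a $d'\times d'$ matrix with a $d'\times\ell k$ matrix costs $O(d'^{\,2+\nu})$. Call this a *small product*.

Compute $\widehat H^lY$ for all $l<\ell$. Define $M_{j,l}=W_j^\top\widehat H^lY$ for $j+l<\ell$. All the $M_{0,l}$ are obtained with $\ell$ small products. By (10),
$$M_{j+1,l}=M_{j,l+1}-\Phi_j^\top M_{j,l}-\Theta_j^\top M_{j-1,l}.$$
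For each $j$, two small products handle all $l$ at once. We then compute $C_j=S_j^{-1}M_{j,0}$.

It remains to evaluate $\sum_jW_jC_j$. Regard it as an expression $\sum_{j+l<\ell}\widehat H^lW_jC_{j,l}$, of which we store only the coefficients $C_{j,l}$. Eliminate $W_{\ell-1},\dots,W_1$ in this order using (10), with two small products per elimination. What is left has the form $\sum_l\widehat H^lGC_{0,l}$. Evaluate it with $\ell$ small products and Horner's rule.

In total we use $O(\ell)$ small products and $O(\ell k)=O(\sqrt d)$ multiplications of a vector by $\widehat H$. This gives the second property. ∎

### C.4 Proof of Lemma 5.3

In each step, we build a preconditioner for each of $H_0,H_{t-1},H_t$ by Lemma C.1, with fresh randomness. We then apply Fact 2.5 to all $s$ columns together. If the step is stable, the hypothesis of Lemma C.1 on the divergence holds for all three matrices.

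Multiplications by $A$ and $A^\top$ in the Richardson iterations, together with the rest of line 4, take $\widetilde O(Ns\cdot\mathrm{nnz}(A))=\widetilde O(T^2\mathrm{nnz}(A))$ time. The $r\times r$ inversions take $\widetilde O(Tr^\omega)=\widetilde O(T+d^\omega)$ time. All other operations act on blocks with at most
$$k:=s+r=\widetilde O(T+d/T^2)$$
columns. It remains to choose $\widehat H$ and $\widetilde H$.

**Proof of Part 1.** In a stable step $t$, each $x_j$ with $j\le t$ is a convex combination of $z_0,\dots,z_t$, so $\|x_j\|_1\le8Ld$. By (8) and Lemma 2.3, we can take $\widehat H$ and $\widetilde H$ to be Gram matrices of $\widetilde O(d)$ sampled rows. We form $\widehat H^{-1}$ once per phase, in $\widetilde O(d^\omega)$ time, and keep $\widetilde H$ in factored form.

Each step then costs a further $\widetilde O(\mathcal T(d,k))$. By (1), the sum over all steps is
$$\widetilde O\Big(d^\nu\big(Td^2+T^{3/2}d^{7/4}+d^{9/4}+T^2d^{5/4}\big)\Big).$$
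The term $T^{3/2}d^{7/4}$ is the geometric mean of $Td^2$ and $T^2d^{3/2}$. This proves Part 1.

**Proof of Part 2.** Considering the cases $T\le\sqrt d$ and $T>\sqrt d$ shows that
$$T^2d^{3/2+\nu}\le Td^{2+\nu}+T^4d.$$
So Part 1 already gives the claim if $T\le d^{1/4}$ or if $T^3\mathrm{nnz}(A)\ge d^{2+\nu}$.

Otherwise $d^{1/4}<T<d^{0.34}$, since $\mathrm{nnz}(A)\ge d$. Take $\widetilde H$ to be the system matrix itself, applied through $A$. Take $\widehat H$ from Lemma C.2 with
$$\ell=\lceil Td^{-1/4}\rceil\le2d^{0.09}.$$
Let $k_0=\sqrt{d/\ell^3}$. Then $d/T^2=O(\sqrt d/\ell^2)=O(k_0)$. Also $T\le\ell d^{1/4}=O(k_0)$, because $\ell^{5/2}=O(d^{1/4})$. Hence every block splits into $\widetilde O(1)$ groups of $O(k_0)$ columns.

The products involving $X$ cost $\widetilde O(d\,k_0^{\omega-1})=\widetilde O(d^{1.63})$ per step. The total time is
$$\widetilde O\Big(d\cdot\mathrm{nnz}(A)+d^\omega+T\big(\sqrt d\cdot\mathrm{nnz}(A)+d^{2+\nu}/\ell+d^{1.63}\big)\Big)=\widetilde O(T^4\mathrm{nnz}(A)+d^\omega),$$
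where we used $d<T^4$, $T/\ell\le d^{1/4}$ and $T<d^{0.34}$. ∎

**Remark C.3.** Suppose we use only the bounds of [VXXZ24], namely a square exponent below $2.372$ and a dual exponent above $0.32$. The derivation of (1) then gives $\mathcal T(d,k)=O(d^{2.01}+d^{1.832}k^{0.54})$ for $k\le d$.

For $T\le d^{0.35}$, this yields $T\cdot\mathcal T(d,T+d/T^2)=O(d^{2.372})$. For larger $T$, splitting into groups of $d^{0.35}$ columns yields $O(T^2d^{1.672})=O(T^4d+d^{2.344})$. So the implementation in Part 1 alone gives the total time $\widetilde O(\epsilon^{-2}\mathrm{nnz}(A)+d^{2.372})$.

## D Proofs of Correctness

In this section we prove Lemma 5.5. We assume (S1)–(S3) and that step $m-1$ is stable. Let $v_t:=\log(z_{t+1}/z_t)$.

### D.1 Proof of the Row Bound (4)

Fix a row and omit it from the notation. We show that the exact update $p_t$ stays well below the cap $1/L$, so that the cap does no harm.

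Let $1\le t\le m$, and suppose that $u_j\le1/(4L)$ for all $j<t$. This holds for $t=1$, because $u_0\le\beta\gamma\le1/(8L)$.

For $0\le j<t$, Lemma B.1 gives $p_j\le u_j+\kappa\le1/(2L)$. Since $v_j\ge\min\{\widehat p_j,1/L\}$, (S1) implies
$$v_j-p_j\ge\min\Big\{\xi_j+\frac{\mu_j}2,\ \frac1{2L}\Big\}-\frac\theta L .$$
If $\mu_j\le1/(4L)$, then $|\xi_j|\le1/(8L)$ by (S1), and the minimum equals $\xi_j+\mu_j/2$. If $\mu_j>1/(4L)$, then $|\xi_j|\le\mu_j/2$ by (S1), and the minimum is nonnegative. Thus for every $0\le l<t$,
$$\sum_{j=l}^{t-1}u_j+u_{t-1}-u_{l-1}=\sum_{j=l}^{t-1}p_j\le\log\frac{z_t}{z_l}+1+\frac{N\theta}L\le\frac L2,\tag{11}$$
where the first step uses $p_j=2u_j-u_{j-1}$, the second step uses (S2), and the last step uses $z_t\le16Ld$ and $z_l\ge e^{-L/8}$.

Suppose that $u_t>1/(4L)$. Let $l-1\ge0$ be the last index before $t$ with $u_{l-1}\le1/(8L)$. By Lemma B.1, $u$ rises by at most $L^{-4}$ per step, so $t-l\ge L^3/8-1$. All of $u_l,\dots,u_{t-1}$ exceed $1/(8L)$. The left side of (11) is then at least $(t-l)/(8L)>L/2$, a contradiction.

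Hence $u_t\le1/(4L)$, and by induction (11) holds for $t=m$. Take $l=0$. Since $u_{-1}=u_0$ and $u_m\le u_{m-1}+\kappa$, we obtain $\sum_{j=1}^mu_j\le L/2+\kappa\le L$. ∎

### D.2 Bound on the Total Bonus

**Lemma D.1.** *We have*
$$\sum_{t=0}^{m-1}\langle z_t,\mu_t\rangle\le O(R/L)\Big(\max_{t\le m}\Delta_t+\sum_{t=1}^mD_t\Big).$$

*Proof.* Let $\mathcal V_t=\sum_iz_{t,i}\|E_tb_i\|^2$. We have $\mu_0=0$ and $\mathcal V_0=0$. For $t\ge1$, use $\|F_tb_i\|^2\le8\|E_tb_i\|^2+2\|E_{t-1}b_i\|^2$ and $z_t\le2z_{t-1}$. Since $\beta\le2R\theta$, this gives
$$\sum_{t=0}^{m-1}\langle z_t,\mu_t\rangle\le\frac{24R}L\sum_{t=1}^m\theta\mathcal V_t.$$
The update of $x_t$ gives $\theta\sum_iz_{t,i}b_ib_i^\top=\theta B_t+(1-\theta)(B_t-B_{t-1})$. Therefore
$$\theta\mathcal V_t=\theta\,\mathrm{tr}(B_tE_t^2)+(1-\theta)\,\mathrm{tr}\big((B_t-B_{t-1})E_t^2\big).\tag{12}$$

For $\lambda\ge e^{-11}$, we have $(\lambda-1)^2/\lambda=O(\lambda-1-\log\lambda)$. So $\mathrm{tr}(B_tE_t^2)=O(\Delta_t)$. Since $N\theta=O(1)$, the first terms of (12) sum to $O(\max_{t\le m}\Delta_t)$.

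For the second terms, expand $E_t^2=I-2B_t^{-1}+B_t^{-2}$. The definition of $D_t$ gives
$$-2\,\mathrm{tr}\big((B_t-B_{t-1})B_t^{-1}\big)=2D_t-2\log\det B_t+2\log\det B_{t-1}.$$
Convexity of $B\mapsto\mathrm{tr}\,B^{-1}$ gives
$$\mathrm{tr}\big((B_t-B_{t-1})B_t^{-2}\big)\le\mathrm{tr}\,B_{t-1}^{-1}-\mathrm{tr}\,B_t^{-1}.$$
Summing over $t$,
$$\sum_{t=1}^m\mathrm{tr}\big((B_t-B_{t-1})E_t^2\big)\le\mathrm{tr}\,B_m-2\log\det B_m-\mathrm{tr}\,B_m^{-1}+2\sum_{t=1}^mD_t\le2\Delta_m+2\sum_{t=1}^mD_t,$$
where the first step telescopes from $B_0=I$, and the second step uses $\mathrm{tr}\,B_m+\mathrm{tr}\,B_m^{-1}\ge2d$. ∎

### D.3 Bound on the Total Weight

**Lemma D.2.** *We have*
$$\frac12\|z_m\|_1\le\sum_{t=1}^m\langle z_t,u_t\rangle+6\sum_{t=0}^{m-1}\langle z_t,\mu_t\rangle+O(R/L)\sum_{t=1}^mD_t+O(d).$$

*Proof.* Fix $0\le t<m$, and let
$$K_t=\langle z_{t+1},v_t\rangle-\|z_{t+1}\|_1+\|z_t\|_1 .$$
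On $(0,2]$ we have $a\log a-a+1\ge(a-1)^2/4$. So (7) gives $K_t\ge\frac14\sum_i(z_{t+1,i}-z_{t,i})^2/z_{t,i}$. By the AM–GM inequality, every vector $y$ satisfies
$$|\langle z_{t+1}-z_t,y\rangle|\le\tfrac12K_t+2\langle z_t,y^2\rangle.\tag{13}$$

If $z_{t+1,i}>\zeta$, then $v_{t,i}\le\widehat p_{t,i}$. If $z_{t+1,i}=\zeta$, then $v_{t,i}\le0$. Hence $\langle z_{t+1},v_t\rangle\le\langle z_{t+1},\widehat p_t\rangle+\zeta\|\widehat p_t\|_1$. Since $p_t=u_{t+1}+q_{t+1}-q_t$, we obtain
$$\begin{aligned}\|z_{t+1}\|_1-\|z_t\|_1+K_t\le{}&\langle z_{t+1},u_{t+1}\rangle+\langle z_{t+1},q_{t+1}-q_t\rangle\\&+\langle z_{t+1},\widehat p_t-p_t\rangle+\zeta\|\widehat p_t\|_1.\end{aligned}\tag{14}$$

For the second term on the right, Lemma B.1 and (13) with $y=q_t^{\rm lo}$ give
$$\begin{aligned}\langle z_{t+1},q_{t+1}-q_t\rangle\le{}&\langle z_{t+1},q_{t+1}^{\rm lo}\rangle-\langle z_t,q_t^{\rm lo}\rangle+\tfrac12K_t\\&+6\kappa\langle z_t,\Psi(q_t)\rangle+\tfrac8L\langle z_{t+1},\Psi(q_{t+1})\rangle.\end{aligned}$$

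For the third term,
$$\begin{aligned}\langle z_{t+1},\widehat p_t-p_t\rangle&\le\langle z_{t+1},\xi_t\rangle+4\langle z_t,\mu_t\rangle+16\theta d\\&\le\langle z_t,\xi_t-\mu_t\rangle+\tfrac12K_t+6\langle z_t,\mu_t\rangle+16\theta d,\end{aligned}$$
where the first step uses (S1), $z_{t+1}\le2z_t$ and stability, and the second step uses (13) with $y=\xi_t$ together with $2\xi_t^2\le\mu_t$.

For the fourth term, (S1) and (8) give $\|\widehat p_t\|_\infty=O(\beta+1)$. So $\zeta\|\widehat p_t\|_1\le1/N$.

Insert these bounds into (14). The terms $K_t$ cancel. Now sum over $0\le t<m$:

- The terms with $q^{\rm lo}$ telescope to at most $2\kappa\|z_m\|_1\le\frac12\|z_m\|_1$, because $q_0=0$.
- The terms with $\Psi$ total $O(R/L)\sum_{t=1}^mD_t$, by Lemma B.2.
- The terms $\langle z_t,\xi_t-\mu_t\rangle$ total at most $8d$, by (S3).

Finally, $\|z_0\|_1+16N\theta d+1=O(d)$. ∎

### D.4 Proof of the Energy Bound (5)

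The number $D_t$ equals the Bregman divergence $f(x_{t-1})-f(x_t)-\langle\nabla f(x_t),x_{t-1}-x_t\rangle$. Hence
$$\begin{aligned}R\big(f(x_t)-f(x_{t-1})+D_t\big)&=R\langle\nabla f(x_t),x_t-x_{t-1}\rangle\\&=\beta\langle\mathbf 1-\sigma(x_t),z_t-x_t\rangle\\&=-\langle z_t,u_t\rangle-\beta(\|x_t\|_1-d),\end{aligned}$$
where the second step uses $x_t-x_{t-1}=\frac\theta{1-\theta}(z_t-x_t)$, and the last step uses Fact 2.1(1).

Sum this identity over $1\le t\le m$, and combine it with Lemmas D.1 and D.2. The term $R\sum_tD_t$ absorbs the terms $O(R/L)\sum_tD_t$. Stability gives $(R/L)\max_{t<m}\Delta_t\le8d$. We conclude that
$$\frac12\|z_m\|_1+R\big(f(x_m)-f(x_0)\big)+\beta\sum_{t=1}^m(\|x_t\|_1-d)\le O(R/L)\,\Delta_m+O(d).\tag{15}$$

It remains to compare $f(x_m)-f(x_0)$ with $\Delta_m$. We have $\mathrm{tr}\,B_m=\langle x_m,\sigma(x_0)\rangle\le(1+\gamma)\|x_m\|_1$, so $\|x_m\|_1\ge(1-\gamma)\mathrm{tr}\,B_m$. Also $\log\lambda\le\lambda/2$ implies $\mathrm{tr}\,B_m\le2\Delta_m+2d$. Using these two bounds and $\gamma\le1/4$,
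$$\begin{aligned}f(x_m)-f(x_0)&=\|x_m\|_1-d-n\zeta-\log\det B_m\\&\ge\Delta_m-\gamma\,\mathrm{tr}\,B_m-n\zeta\\&\ge\tfrac12\Delta_m-2\gamma d-n\zeta.\end{aligned}$$
Substitute this into (15), and use $R\gamma=L$ and $Rn\zeta\le1$. The result is
$$\frac12\|z_m\|_1+\Big(\frac12-O(1/L)\Big)R\Delta_m+\beta\sum_{t=1}^m(\|x_t\|_1-d)\le2Ld+O(d).$$
Since $L$ is large, this proves (5) and completes the proof of Lemma 5.5. ∎

## E Sketching

In this section we prove Lemma 5.4. Condition on everything before step $t$, so that $F_t$, $\mu_t$ and $z_t$ are fixed. Consider one row, and write $\xi=\xi_{t,i}$ and $\mu=\mu_{t,i}$.

Since $\|b_i\|^2\le2$ and $s\ge L^4\beta$, we have $\beta^2\|b_i\|^2\|F_tb_i\|^2\le2s\mu/L^3$. So Fact 2.6 gives
$$\log\mathbb E\,e^{\lambda\xi}\le4\lambda^2\mu/L^3\qquad\text{whenever }\lambda^2\mu\le sL^3/32.\tag{16}$$
By (8), $L^4\mu=O(s/L)$, so we may take $\lambda=\pm L^2$. This yields
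$$\mathbb E\exp\big(L^2(\pm\xi-\mu/2)\big)\le1.\tag{17}$$
Neither (16) nor (17) requires the step to be stable.

**Proof of (S1).** If $\mu=0$, then $\xi=0$. Otherwise, take $\lambda=\pm8\sqrt{L^3/\mu}$ in (16), which is allowed because $s\ge L^2$. Markov's inequality gives
$$\Pr[\xi^2>\mu/(16L)]\le2e^{256-2L}.$$

With an exact snapshot and exact solves, we would have
$$\widehat p_{t,i}-p_{t,i}=\xi+\frac\beta{Ls}\|G_t^\top F_tb_i\|^2.$$
By Fact 2.6, the last term lies in $[\mu/2,2\mu]$ with high probability. The snapshot error changes $\widehat p_{t,i}$ by at most $\beta\gamma/(4L^2)\le\theta/(2L)$.

In a stable step, Lemma 5.3 gives (2) for every solve. With high probability every column $g$ of $G_t$ has $\|g\|^2\le dL$. By the Cauchy–Schwarz inequality and (8), the corresponding entries of $U^\top a_i$ and $V^\top a_i$ have size $O(\|g\|)$ and error $O(e^{-L}\|g\|)$. So the solves change $\widehat p_{t,i}$ by $O(\beta e^{-L}dL)\le\theta/(2L)$. A union bound over rows and steps proves (S1).

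**Proof of (S2).** The condition $\mu_{t,i}\le1/(4L)$ is determined before step $t$. Let $S$ denote the sum in (S2). Applying (17) step by step gives $\mathbb E\,e^{-L^2S}\le1$, so $\Pr[S<-1]\le e^{-L^2}$. There are at most $nN^2$ such sums.

**Proof of (S3).** Let $\pi_t=z_t/(8Ld)$ if step $t$ is stable, and $\pi_t=0$ otherwise. Then $\|\pi_t\|_1\le1$. Given the past, Jensen's inequality and (17) show that
$$\mathbb E\exp\big(L^2\langle\pi_t,\xi_t-\mu_t\rangle\big)\le1-\|\pi_t\|_1+\sum_i\pi_{t,i}\,\mathbb E\exp\big(L^2(\xi_{t,i}-\mu_{t,i})\big)\le1.$$
Hence for each $m$, the sum $\sum_{t<m}\langle\pi_t,\xi_t-\mu_t\rangle$ exceeds $1/L$ with probability at most $e^{-L}$. Multiply by $8Ld$ and take a union bound over $m$. ∎

## F Limitations

The bounds count exact real operations, and we do not analyze bit complexity. This matters most for Lemma C.2, which is purely algebraic. That lemma is not needed for Theorem 1.2 or Remark C.3. The constants and logarithmic factors are large.

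The exponent in Theorem 1.1 uses both the square and the rectangular bound of Lemma 2.4. A better square exponent alone would not automatically improve it.

The term $\epsilon^{-2}\mathrm{nnz}(A)$ remains in the worst case, and we prove no lower bound. We also do not address the second theorem of [CLS+25], which concerns small treewidth.
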